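# Retrieval of a Second Memory by Spike Timing in a Layered Associative Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered associative network of leaky integrate-and-fire neurons, a pulse packet can split in two when the input overlaps two memory patterns. We ask what happens when it overlaps $p$ patterns. We consider infinitely wide layers, fixed $p$, one evoked spike per neuron, and an input close to the first pattern. At pattern rate $F=1/2$ and for sufficiently weak noise, we prove that the $2^{p-1}$ sublattice packets merge into at most two. For fixed ratios of the weak overlaps, the largest in absolute value, if unique, decides which neurons fire early. The others only reduce the lag, by an explicit factor that to leading order contains no parameter of the neuron. Without noise, we also prove that a sparse network erases this second memory, whereas a slightly dense network amplifies it from an arbitrarily weak cue.

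## 1. Introduction

Into how many pieces can one memory split? A synfire chain [1] is a feedforward network that transmits synchronous spikes called a pulse packet. Its stability has been studied by simulation [2], by the Fokker-Planck method [3], and by moment equations [4].

Ishibashi, Hamaguchi and Okada embedded several chains in one network of leaky integrate-and-fire (LIF) neurons by Hebbian learning [5, 6]. They found numerically that a weak input to a second pattern splits the packet of the first. The lag between the pieces persists at pattern rate $F=0.5$, shrinks at $F=0.4$, and grows at $F=0.6$. They explained this by a coupling between the pieces proportional to $1-2F$. They also noted that the decoupling at $F=1/2$ fails for three or more patterns [5].

A typical cue has a small overlap $m_\mu$ with every other pattern $\mu=2,\dots,p$. The first layer then fires in $2^{p-1}$ groups, and at $F=1/2$ linear theory predicts that all of them persist. We show that, for weak noise and a cue close to the first pattern, at most two do. If $|m_2|$ is strictly the largest of the small overlaps, the early and late groups spell out pattern 2. For fixed ratios $m_k/m_2$, their lag is to leading order proportional to

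$$m_2\prod_{k\ge3}\sqrt{1-m_k^2/m_2^2}.$$

Thus the set of firing neurons retrieves the best match to the cue, and their firing order retrieves the second best. The selection is a cubic effect. Its sign comes from the log-concavity of the slope of the postsynaptic potential.

Several ingredients have precedents. Yoshioka [7] analyzed the linear stability of spiking associative memories by sublattices. In Hebbian phase oscillators, neutral stability for two patterns [8] and degenerate attracting sets [9] are known. Cubic competition between pattern amplitudes underlies Haken's synergetic computer [10]. The continuous-time truncation of our reduced map belongs to the integrable family of Petrera and Suris [11, eq. (24)]. What we add is the proof that the spiking network performs this competition, and the determination of its outcome.

Section 2 defines the network, and §3 develops the reduction method. Section 4 gives the results: noise-free firing times in §4.1, the activation of many patterns at $F=1/2$ in §4.2, and sparse and dense networks in §4.3. Section 5 discusses their scope.

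## 2. Layered Associative Network

We use the model of [6] with $p\ge3$ fixed and infinitely many neurons per layer. Neurons with the same pattern vector $\xi\in\{0,1\}^p$ form a sublattice. Brackets denote the average over independent $\xi^\mu$ with $\mathrm{Prob}[\xi^\mu=1]=F$. Put

$$x^\mu=\frac{\xi^\mu-F}{1-F}\in\{1,-\lambda\},\qquad \lambda=\frac{F}{1-F},$$

so that $\langle x^\mu\rangle=0$ and $\langle(x^\mu)^2\rangle=\lambda$. If $\nu^l_\xi(t)$ is the firing rate on layer $l$, the overlaps are $m^{l,\mu}=F^{-1}\langle x^\mu\nu^l_\xi\rangle$. The Hebbian connections deliver the input $x\cdot m^l$ to sublattice $\xi$ of the next layer.

The synapse is an $\alpha$ function. With the capacitance absorbed into $\beta>0$, the postsynaptic potential is

$$K(t)=\beta\int_0^t e^{-(t-t')/\tau}\alpha^2t'e^{-\alpha t'}dt'\quad(t\ge0),\qquad K(t)=0\quad(t<0).$$

We measure potentials from the mean background level. A neuron with synaptic potential $V=K*(x\cdot m^l)$ obeys

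$$dv=(-v/\tau+\dot V+V/\tau)\,dt+\sigma\,dB,$$

where $B$ is a Brownian motion and $\sigma$ is the noise amplitude $D'$ of [6]. The neuron fires at $V_{\rm th}>0$ and restarts from $V_{\rm reset}<V_{\rm th}$ after a refractory time $t_{\rm ref}>0$. It has been running since $t=-\infty$. Its expected spike train $\nu$ is the threshold flux of the Fokker-Planck equation, and we write $R(V)=K*\nu$.

The filtered overlaps $U^{l,\mu}=K*m^{l,\mu}$ then satisfy

$$U^{l+1,\mu}=F^{-1}\big\langle x^\mu R(x\cdot U^l)\big\rangle.\tag{1}$$

We work in the space $Y=C_b^1(\mathbb R)$. As in [6], the cue is $m^{0,\mu}(t)=m_\mu g(t)$ with $g$ a Gaussian density.

Call a function $V_*\ge0$ in $Y$, vanishing at $\pm\infty$, a *single-spike input* if:

- it first reaches $V_{\rm th}$ with positive slope and is smooth near that time;
- the noise-free neuron stays strictly below threshold after its reset.

**Standing assumption.** Both $K$ and $m_1K*g$ are single-spike inputs.

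Let $T$ be the first time at which $K=V_{\rm th}$.

**Lemma 1.** The constant $c_0=-(\log\dot K)''(T)$ is positive.

*Proof.* The function $h=e^{\alpha t}\dot K$ satisfies $h(0)=0$ and $h'=(\alpha-1/\tau)h+\beta\alpha^2(1-\alpha t)$. Hence $h''=-(\beta\alpha^2/\tau)e^{(\alpha-1/\tau)t}<0$. Since $h(T)>0$, we get $c_0=(h'/h)^2-h''/h>0$ at $T$. ∎

Now let $F=1/2$. A *pulse* with delay $T_\sigma$ is a nonzero $f\in Y$ with

$$R(f)-R(-f)=f(\cdot-T_\sigma).$$

If only $U^1$ and $U^\mu$ are nonzero, (1) maps each of $V=U^1\pm U^\mu$ to $R(V)-R(-V)$. This is the decoupling observed in [5]. Therefore

$$U^1\pm U^\mu=f(\cdot-t_\pm),\qquad U^k=0\quad(k\ne1,\mu)\tag{2}$$

propagates without change of shape. Following [5], we call (2) a *two-peak state*, even when the peaks overlap. It is split along pattern $\mu$, and its *lag* is $\Delta=t_--t_+$. A lag of zero is allowed.

## 3. Reduction Method

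### 3.1 Center manifold

We use the center manifold theorem for maps [12] in the following form. Let $G$ be a $C^8$ map near a fixed point of a Banach space $X_c\oplus X_s$, with $\dim X_c<\infty$. Suppose its linearization is the identity on $X_c$ and has spectral radius less than 1 on the invariant subspace $X_s$. Cut off the nonlinear part in the $X_c$ variable. Then a thin cylinder around $X_c$ contains a unique invariant graph $\mathcal M$ over $X_c$. It is $C^7$, is tangent to $X_c$, and contains all nearby fixed points.

By uniqueness, $\mathcal M$ inherits any finite linear symmetry group of $G$ if the cutoff is symmetric. Likewise, if a closed subspace is $G$-invariant, the graph over its part in $X_c$ stays in that subspace.

There is also a $C^2$ map $\pi$ onto $\mathcal M$, commuting with $G$ and the symmetries, such that

$$\|G^l\mathbf v-G^l\pi(\mathbf v)\|\le C\rho^l\operatorname{dist}(\mathbf v,\mathcal M),\qquad\rho<1.\tag{3}$$

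Its derivative at the fixed point is the projection onto $X_c$. To construct it, let $\hat G$ be the reduced diffeomorphism and $\zeta_l$ the $X_c$ component of $G^l\mathbf v$, and take $\lim\hat G^{-l}(\zeta_l)$. Consecutive terms differ by a multiple of the height of $G^l\mathbf v$ above $\mathcal M$. That height is a product of $l$ uniform contractions applied to the initial height. The derivatives of $G^l$ and $\hat G^{-l}$ grow at an exponential rate that tends to zero with the cutoff radius, so the limit exists in $C^2$.

All radii and constants are uniform over maps that satisfy these hypotheses and are $C^8$-close to a given one.

### 3.2 Competition between neutral modes

For $a=(a_2,\dots,a_p)$ write $u_\mu=a_\mu^2$ and $S_\mu=\sum_{k\ne\mu}u_k$. A prime on a state variable denotes its value on the next layer.

**Lemma 2.** Let $(s,a)\mapsto(s',a')$ be a $C^7$ map near the origin of $\mathbb R\times\mathbb R^{p-1}$. Suppose it commutes with signed permutations of $a$ and fixes every point with at most one nonzero $a_\mu$. Then, for a $C^1$ function $c$,

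$$a_\mu'=Q_\mu a_\mu,\qquad Q_\mu=1-\big(c(s)+O(|a|^2)\big)S_\mu,\qquad s'=s+O\Big(\sum_\mu u_\mu S_\mu\Big).\tag{4}$$

If $c(0)>0$, the following hold for orbits starting near the origin.

(a) The orbit converges, $|a^l|$ is nonincreasing, and $s^l=s^0+O(|a^0|^2)$. At most one $a_\mu^\infty$ is nonzero.

(b) Fix $r_0<1$ and let $|a^0|$ be small depending on $r_0$. If $u_k^0\le r_0\max_\mu u_\mu^0$, then $a_k^\infty=0$.

(c) If $a_2^0\neq0$ and the condition in (b) holds for all $k\ge3$, then

$$a_2^\infty=\big(1+O(|a^0|^2)\big)\,a_2^0\prod_{k\ge3}\sqrt{1-u_k^0/u_2^0}.$$

*Proof.* By symmetry $a_\mu'=Q_\mu a_\mu$ with $Q_\mu$ even in every $a_k$. Also $Q_\mu=1$ when $S_\mu=0$. Expanding in the variables $a_k$, $k\ne\mu$, gives

$$Q_\mu=1+\sum_{k\ne\mu}q(s,a_\mu)u_k+O(S_\mu^2),$$

with $q$ even in $a_\mu$. This is the claimed form, with $c(s)=-q(s,0)$.

Expand $s'-s$ in the same way, choosing $\mu$ with $u_\mu$ maximal. The coefficient of $u_k$ is even in $a_\mu$ and vanishes at $a_\mu=0$. Hence $s'-s=O(u_\mu S_\mu+S_\mu^2)=O(u_\mu S_\mu)$, which completes (4).

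(a) Near the origin $0<Q_\mu\le1$, and

$$|a'|^2\le|a|^2-c(0)\sum_\mu u_\mu S_\mu.$$

So $|s'-s|\le C(|a|^2-|a'|^2)$. The orbit therefore stays near the origin, and $s^l$ has total variation $O(|a^0|^2)$. Each $a_\mu^l$ is monotone, and the limit satisfies $\sum_\mu u_\mu S_\mu=0$.

(b) Put $\eta=|a^0|^2$ and $c=c(s^0)$. Along the orbit, $Q_\mu=1-(c+O(\eta))S_\mu$. Let $u_\mu$ be maximal and put $r_k=u_k/u_\mu$. Since $S_k-S_\mu=u_\mu(1-r_k)$,

$$r_k'=r_k-2c\,u_k(1-r_k)+O(\eta u_k).\tag{5}$$

If $r_k\le r_0$, then $r_k'\le r_k$. So the inequality $u_k\le r_0\max_\mu u_\mu$ persists, and $k$ cannot be the surviving index.

(c) Now $u_2$ is always maximal. By (4) and (5),

$$\log\frac{1-r_k'}{1-r_k}=(2c+O(\eta))u_k,\qquad \log\frac{u_2'}{u_2}=-(2c+O(\eta))\sum_{k\ge3}u_k.$$

The first identity telescopes and gives $\sum_lu_k^l=O(1)$. The second then gives $u_2^\infty>0$, so $r_k\to0$. Adding the identities shows that $u_2\prod_{k\ge3}(1-r_k)$ changes by a factor $1+O(\eta)$ over the whole orbit. ∎

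### 3.3 A weakly noisy neuron

The next lemma separates the evoked spike from spontaneous firing. Let $V_*$ be a single-spike input and $J_*$ a short closed interval around its firing time. Let $Z$ be the stationary solution of $dZ=-Z\,dt/\tau+\sigma\,dB$.

For $z\in C^1(J_*)$, let $t_z$ be the first time in $J_*$ with $z+Z\ge V_{\rm th}$, or the right endpoint if there is none. Let $t_z^0$ be its noise-free value, and put

$$A(z)=\mathbb E\,K(\cdot-t_z).$$

We write $O(\sigma^\infty)$ for a quantity that is $O(\sigma^j)$ for every $j$.

**Lemma 3.** The following hold as $\sigma\to0$, uniformly on small balls around $V_*$ that do not depend on $\sigma$.

(a) The law of $t_z$ is smooth in $z\in C^1(J_*)$. Its $j$th derivative is $O(\sigma^{-j})$ in total variation.

(b) The maps $R(V)-A(V|_{J_*})$ and $R(-V)$ are well defined and smooth from the ball in $Y$ to $Y$. They and each of their derivatives are $O(\sigma^\infty)$.

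(c) For a sufficiently large integer $n$, $\mathbb E\varphi(t_z)\to\varphi(t_z^0)$ in $C^8$ as a function of $z\in C^n(J_*)$. The convergence is uniform for $\varphi$ in bounded subsets of $C^n(J_*)$.

*Proof.* (a) Replacing $z$ by $z+h$ amounts to shifting $Z$ by $h$. This shift has Cameron-Martin norm at most $C\|h\|_{C^1}/\sigma$. Differentiating the Cameron-Martin density gives the claim.

(b) We use a weighted coupling argument of Harris type [13]. Fix a small $\eta>0$, a ball of radius at most $\eta$, and a bounded interval $I\supset J_*$ outside which $|V|\le2\eta$ for all $V$ in the ball. Steps 1 and 2 apply equally to $-V$. The letter $\kappa$ denotes positive constants.

*Step 1: loss of memory.* The state is either a potential $v$ or a refractory clock. Give it the weight $w=1+|v|$, with $w=1$ on the clock. Between resets, $v-V-Z$ decays like $e^{-t/\tau}$. Hence

$$w(v_t)\le e^{-(t-t_0)/\tau}w(v_{t_0})+C+2\sup_{[t_0,t]}|Z|.\tag{6}$$

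Over a time $O(1/\sigma)$, this supremum is bounded in $L^2$ and exceeds $\eta$ with probability $O(e^{-\kappa/\sigma^2})$.

Call an interval *quiet* if it has length $1/(3\sigma)$ and avoids $I$. Suppose $|Z|\le\eta$ on a quiet interval. After a reset within it,

$$v\le\max(V_{\rm reset}+3\eta,0)+3\eta<V_{\rm th}.$$

Without a reset, $v\le(V_{\rm th}+3\eta)/e+3\eta<V_{\rm th}$ once a time $\tau$ has passed. So after a bounded time the neuron agrees with a threshold-free Gaussian process. Comparing Gaussian laws, its law at the end of the interval is within $e^{-\kappa/\sigma}w$ of the law of $V+Z$ in total variation, where $w$ is the initial weight.

Every block of length $1/\sigma$ contains a quiet interval. Let $P_V$ be the transition operator over a block. Couple two initial states, and bound the contribution of the uncoupled event by (6) and the Cauchy-Schwarz inequality. In the $w$-weighted variation norm this gives

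$$\|\delta_vP_V-\delta_{\tilde v}P_V\|_w\le e^{-\kappa/\sigma}\big(w(v)+w(\tilde v)\big).$$

Thus $P_V$ is bounded and has norm $o(1)$ on measures of total mass zero.

*Step 2: analyticity.* For complex $h$ with $\|h\|_Y\le\sigma^2$, define $P_{V+h}$ by inserting the Girsanov weight

$$W=\exp\Big(\frac1\sigma\int(\dot h+h/\tau)\,dB-\frac1{2\sigma^2}\int(\dot h+h/\tau)^2dt\Big).$$

On one block, $\mathbb EW=1$ and $\mathbb E|W-1|^2=O(\sigma)$. So $P_{V+h}$ is holomorphic in $h$, preserves mass, and differs from $P_V$ by $O(\sqrt\sigma)$. It still contracts measures of mass zero by a factor $1/2$.

The state started in the remote past therefore converges to a limit independent of the initial state. This limit is holomorphic in $h$ and uniformly bounded in the weighted norm. A unit interval contains at most $1+1/t_{\rm ref}$ spikes, and $K,\dot K$ decay exponentially. Hence $R(V+h)$ is a bounded holomorphic function with values in the complexification of $Y$. Cauchy's estimates give $\|D^jR\|=O(\sigma^{-2j})$.

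*Step 3: comparison.* Given a unit time interval, go back by $O(1/\sigma)$ to the end of a quiet interval. There, by Step 1, we may couple $v$ with $V+Z$ except on an event of probability $O(\sigma^\infty)$.

Suppose $|Z|\le\eta$ from then on. The inequalities defining a single-spike input are strict. So with input $V$ the neuron fires only at $t_z$, where $z=V|_{J_*}$, and with input $-V$ it does not fire. On each unit interval, the expected spike train thus differs by $O(\sigma^\infty)$ from the law of $t_z$, or from zero.

This bounds the two maps in (b). Their derivatives are bounded by powers of $1/\sigma$, by (a) and Step 2. The Landau-Kolmogorov interpolation inequality, applied along lines, makes every derivative $O(\sigma^\infty)$ on a smaller ball.

(c) Write $e^{t/\tau}Z(t)=\sigma\tilde B(q(t))$, where $\tilde B$ is a Brownian motion and $q(t)=\frac\tau2e^{2t/\tau}$. Let $t(\zeta)$ be the inverse of the decreasing function $e^{t/\tau}(V_{\rm th}-z(t))$, so that $t(0)=t_z^0$. Put $\zeta_*=\sigma\tilde B(q(t_z))$. Except with probability $O(\sigma^\infty)$, $\zeta_*$ lies in a fixed small neighborhood of 0 and $t_z=t(\zeta_*)$.

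For a compactly supported test function $\phi$, let

$$H(\zeta,q)=\sum_{i=0}^{39}\frac{(-\sigma^2q/2)^i}{i!}\phi^{(2i)}(\zeta).$$

Then $(\partial_q+\frac{\sigma^2}2\partial_\zeta^2)H=O(\sigma^{80})$. Near $\zeta=0$, write $H(\zeta,q(t(\zeta)))=(1+\mathcal D)\phi(\zeta)$. Here $\mathcal D$ is a differential operator with coefficients $O(\sigma^2)$. Optional stopping gives

$$\mathbb E\,(1+\mathcal D)\phi(\zeta_*)=\phi(0)+O(\sigma^{80}).$$

Apply this to $\phi=\sum_{j=0}^{39}(-\mathcal D)^j(\varphi\circ t)$, cut off away from 0. We obtain

$$\mathbb E\varphi(t_z)=\sum_{j=0}^{39}(-\mathcal D)^j(\varphi\circ t)(0)+O(\sigma^{80}).$$

The sum is a polynomial in $\sigma^2$ with constant term $\varphi(t_z^0)$. Its coefficients are smooth functions of $t_z^0$ and of finitely many derivatives of $z$ and $\varphi$ there. For large $n$ they are therefore bounded in $C^9$ as functions of $z$.

By (a), the ninth derivative of the remainder is $O(\sigma^{-9})$. Interpolation bounds its $C^8$ norm by $O(\sigma^{80/9-8})$, which tends to zero. ∎

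## 4. Result

### 4.1 Firing times without noise

Let $\sigma=0$. Near synchrony, each neuron with $\xi^1=1$ fires once. The others receive approximately $-\lambda K$ and stay silent. In this subsection and in §4.3, $x=(x^2,\dots,x^p)$.

Let $\theta(x)$ be the firing time in a frame that advances by $T$ per layer. Equation (1) becomes

$$\big\langle(1+x\cdot\tilde x)\,K\big(T+\theta'(x)-\theta(\tilde x)\big)\big\rangle_{\tilde x}=V_{\rm th}.\tag{7}$$

Since $\dot K(T)>0$, this defines a smooth map near $\theta=0$. It commutes with the addition of constants, and its linearization is

$$\theta'=\langle\theta\rangle+\sum_{\mu\ge2}x^\mu\langle x^\mu\theta\rangle.\tag{8}$$

The multiplier is 1 on constants, $\lambda$ on each $x^\mu$, and 0 on products of two or more distinct $x^\mu$.

Choose the origin of time so that $V_*=m_1K*g$ fires at time 0. The first layer then fires at

$$\theta(x)=-\gamma\,m\cdot x+O(|m|^2),\qquad\gamma=\frac{V_{\rm th}}{m_1\dot V_*(0)}>0,\tag{9}$$

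where $m=(m_2,\dots,m_p)$.

At $F=1/2$ we have $\lambda=1$, so (8) preserves the linear part of (9). To go beyond linear order, take a two-peak state split along pattern 2 with small lag $\Delta$. Perturb its firing times by $x^3e_\pm$ on the half where $x^2=\pm1$. Linearizing (7) gives

$$\begin{pmatrix}e_+'\\e_-'\end{pmatrix}=\frac1{2\dot K(T)}\begin{pmatrix}\dot K(T)&\dot K(T-\Delta)\\\dot K(T+\Delta)&\dot K(T)\end{pmatrix}\begin{pmatrix}e_+\\e_-\end{pmatrix}.$$

The eigenvalue near 1 is

$$\frac12+\frac{\sqrt{\dot K(T-\Delta)\dot K(T+\Delta)}}{2\dot K(T)}=1-\frac{c_0\Delta^2}4+O(\Delta^4).\tag{10}$$

By Lemma 1, a small split along one pattern damps a split along any other.

### 4.2 Activation of many patterns

**Theorem 1.** Let $F=1/2$ and let the standing assumption hold. There is $\sigma_0>0$ such that, for each $\sigma\in[0,\sigma_0]$, there are a pulse $f$ with delay $T_\sigma$ and a constant $\Gamma>0$ with the following properties.

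(i) For all sufficiently small $m_2,\dots,m_p$, the overlaps $U^l(\cdot+lT_\sigma)$ converge in $Y^p$ to a two-peak state.

(ii) Let $m_\mu=\varepsilon b_\mu$ for $\mu\ge2$, with $b$ fixed and $|b_2|>|b_k|$ for all $k\ge3$. For sufficiently small $\varepsilon>0$, the limit is split along pattern 2 with lag

$$\Delta=\Gamma\,\varepsilon b_2\prod_{k=3}^p\sqrt{1-\frac{b_k^2}{b_2^2}}+O(\varepsilon^2).\tag{11}$$

For $k\ge3$, $\|U^{l,k}\|=O(e^{-c_0\Delta^2l/5})$ as $l\to\infty$.

(iii) If instead the largest $|b_\mu|$ is attained more than once, the limit has $\Delta=0$ for all sufficiently small $\varepsilon$.

*Proof.*

*Step 1: a map with a smooth noise-free limit.* Let $J$ be a short interval around $T$, and let $T'$ be a trial delay near $T$. Let $\mathcal N$ be the map (1) followed by the shift $t\mapsto t+T'$. By Lemma 3(b), near $(K,0,\dots,0)$ we have

$$\mathcal N(U)=\mathcal A(U|_J)+\mathcal E(U),\qquad\mathcal A(z)^\mu=2\big\langle x^\mu\xi^1A(x\cdot z)\big\rangle(\cdot+T'),$$

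where $\mathcal E$ and its derivatives are $O(\sigma^\infty)$.

Since $\ddot K$ jumps at 0, the noise-free map is not smooth on $Y^p$. We therefore carry the small term $\mathcal E$ in separate variables. Let a point $\mathbf v=(z,y,\bar y)$ of $X=C^n(J)^p\times Y^p\times Y^p$ represent the overlaps

$$U(\mathbf v)=\mathcal A(z+\sigma^{10}y|_J)+\sigma^{10}\bar y,$$

and define

$$G(\mathbf v)=\Big(\mathcal A(z+\sigma^{10}y|_J)\big|_J,\ \ \bar y,\ \ \sigma^{-10}\mathcal E(U(\mathbf v))\Big).$$

Substitution gives $U(G\mathbf v)=\mathcal N(U(\mathbf v))$. Conversely, a fixed point $U$ of $\mathcal N$ lifts to the fixed point

$$\big(\mathcal A(U|_J)|_J,\ \sigma^{-10}\mathcal E(U),\ \sigma^{-10}\mathcal E(U)\big)\tag{12}$$

of $G$, at which $z+\sigma^{10}y|_J=U|_J$. The map $G$ commutes with signed permutations of the components $2,\dots,p$.

Let $\mathcal A_0$ be the noise-free $\mathcal A$. On a fixed ball around $\mathbf v_0=((K|_J,0,\dots,0),0,0)$, and uniformly in $T'$,

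$$G\to G_0(\mathbf v)=(\mathcal A_0(z)|_J,\ \bar y,\ 0)\quad\text{in }C^8.$$

Indeed, the first component uses $K$ only near $T$, where it is smooth. Lemma 3(a) removes $\sigma^{10}y$ at a cost $O(\sigma)$ in $C^8$. Lemma 3(c) then applies with $\varphi=K^{(i)}(t+T'-\cdot)$ for $i\le n$ and $t\in J$. The third component tends to zero by Lemma 3(a,b) and the chain rule. For $\sigma=0$ we use $G_0$ itself.

*Step 2: the pulse.* For $T'=T$, the map $G_0$ fixes $\mathbf v_0$. Its derivative there is nilpotent on $(y,\bar y)$. On $z$ it is the rank-$p$ projection

$$P:\ z^\mu\mapsto z^\mu(T)\,\dot K/\dot K(T).$$

Extend $P$ by zero on $(y,\bar y)$, and restrict to the invariant subspace where components $2,\dots,p$ vanish. For $(\sigma,T')$ near $(0,T)$, the contraction principle in an adapted norm solves

$$\mathbf w=(1-P)\big(G(\mathbf v_0+\mathbf w)-\mathbf v_0\big),\qquad \mathbf w\in\ker P.$$

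The solution is continuous in $T'$, because the outputs of $A$ and $R$ have Lipschitz derivatives.

One scalar equation remains, namely $P(G(\mathbf v_0+\mathbf w)-\mathbf v_0)=0$. At $\sigma=0$ it reads $K(T')-V_{\rm th}=0$, and the left side changes sign at $T$. So for small $\sigma$ there is a root $T_\sigma\to T$, and we fix $T'=T_\sigma$.

We obtain a fixed point $\mathbf v_\sigma\to\mathbf v_0$. It represents $(f,0,\dots,0)$, where $f$ is a pulse, $\dot f$ is Lipschitz, and $f\to K$ in $Y$.

*Step 3: the reduced map.* By spectral perturbation, $DG(\mathbf v_\sigma)$ has an invariant splitting $X_c\oplus X_s$. Here $X_c$ is close to the range of $P$, and the spectral radius on $X_s$ is less than $1/2$. The affine functions

$$(s,a_2,\dots,a_p)=\frac{(f(T),0,\dots,0)-(z+\sigma^{10}y)(T)}{\dot f(T)}$$

are coordinates on $\mathbf v_\sigma+X_c$. At the lift (12) of a two-peak state, $a_k=0$ for $k\ne\mu$, and

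$$s\pm a_\mu=\frac{f(T)-f(T-t_\pm)}{\dot f(T)}=t_\pm+O(t_\pm^2).\tag{13}$$

For fixed $\sigma$ these fixed points $\mathbf v$ depend Lipschitz continuously on $t_\pm$. Hence

$$(DG(\mathbf v_\sigma)-1)(\mathbf v-\mathbf v_\sigma)=O(t_+^2+t_-^2).$$

Their $X_s$ components are thus of second order, and by (13) their first-order parts span $X_c$. It follows that $DG(\mathbf v_\sigma)$ is exactly the identity on $X_c$.

We can now apply §3.1, uniformly in small $\sigma$, with $(s,a)$ as coordinates on $\mathcal M$. The lifts (12) lie within $O(|t_+|+|t_-|)+o(1)$ of $\mathbf v_0$ as $\sigma\to0$. So they belong to $\mathcal M$ for $t_\pm$ in a fixed interval. By (13), they fill a fixed neighborhood of the origin in every $(s,a_\mu)$ plane. The reduced map therefore has the form (4).

At $\sigma=0$, consider the two-peak state split along pattern 2 with $t_\pm=\mp\Delta/2$. Equation (4) gives the multiplier $1-c(0)\Delta^2/4+O(\Delta^3)$ in the direction $a_3$. Since $G_0$ depends on $z$ only through the firing times, this multiplier equals (10). Hence $c(0)=c_0$.

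The cubic terms of the reduced map depend continuously on the 3-jet of $G$ and on the coordinates. So $c(0)\to c_0>0$ as $\sigma\to0$, and Lemma 2 holds on a neighborhood independent of $\sigma$.

*Step 4: the cue.* Apply Lemma 3 to $V_*=m_1K*g$. It splits the overlaps of the first layer as $\mathcal A_{\rm cue}+\mathcal E_{\rm cue}$, where the second term and its derivatives are $O(\sigma^\infty)$. The point

$$\mathbf v(m)=\big(\mathcal A_{\rm cue}|_J,\ \sigma^{-10}\mathcal E_{\rm cue},\ \sigma^{-10}\mathcal E(\mathcal A_{\rm cue}+\mathcal E_{\rm cue})\big)$$

represents the second layer. As a function of $m$, it commutes with signed permutations and converges in $C^8$ to its noise-free version. In particular $\mathbf v(0)\to\mathbf v_0$. By symmetry and (9), the coordinates of $\pi(\mathbf v(m))$ are

$$s^0=s_*+O(|m|^2),\qquad a^0=-\gamma_\sigma m+O(|m|^2),$$

where $s_*\to0$ and $\gamma_\sigma\to\gamma>0$ as $\sigma\to0$. Lemma 2(a) and (3) now prove (i).

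For (ii), let $\psi$ be the inverse of the function of $t_\pm$ in (13). It has a positive Lipschitz derivative, so

$$\Delta=\psi(s^\infty-a_2^\infty)-\psi(s^\infty+a_2^\infty)=-2\psi'(s_*)a_2^\infty+O(\varepsilon^2).$$

Lemma 2(c) gives (11) with $\Gamma=2\gamma_\sigma\psi'(s_*)$.

For $k\ge3$, the limit of $Q_k$ along the orbit is $1-(c_0/4+o(1))\Delta^2$ as $\sigma,\varepsilon\to0$. By symmetry, the $k$th overlap is $O(|a_k|)$ on $\mathcal M$. Together with (3), this gives the decay rate.

For (iii), symmetry keeps the tied coordinates equal in absolute value, so none of them can be the sole survivor. The other coordinates vanish by Lemma 2(b). ∎

The constant $\Gamma$ does not depend on $b$. Adding the patterns $3,\dots,p$ to the cue therefore multiplies the lag, to leading order, by the product in (11). For example, a third overlap equal to $4/5$ of the second reduces the lag to $3/5$ of its value. Within the range of the theorem, this ratio is the same for all time constants, thresholds and noise amplitudes.

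### 4.3 Sparse and dense networks

At $F=1/2$ a weak second cue leaves only a small lag. A slightly dense network amplifies it.

**Theorem 2.** Let $\sigma=0$ and let the standing assumption hold. Let $m_\mu=\varepsilon b_\mu$ for $\mu\ge2$, with $b$ fixed and $|b_2|>|b_k|$ for all $k\ge3$.

(i) If $F<1/2$ and $\varepsilon$ is small enough, the spread of firing times on layer $l$ is $O(\lambda^l)$.

(ii) For every sufficiently small $d>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $0<F-1/2<\varepsilon_0$, then on some layer the neurons of pattern 1 fire in two groups, $\xi^2=1$ and $\xi^2=0$. The mean firing times of the groups differ by at least $d$, and the spread within each group is at most

$$\exp\Big(-\frac{c_0d^2}{17\,(2F-1)}\Big).$$

*Proof.* Consider (7) modulo constants. By (8), the standard deviation of the firing times satisfies $\|\theta'\|\le\lambda\|\theta\|+C\|\theta\|^2$. This proves (i).

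For (ii), put $\delta=\lambda-1=(2F-1)/(1-F)$. Expand $\theta$ in products of distinct $x^\mu$, and let $a_\mu$ be the coefficient of $x^\mu$. Apply §3.1 in these coordinates, with $\delta$ as an additional constant variable.

Functions independent of $\xi^\mu$ form an invariant subspace of (7). Hence on $\mathcal M$ we have $a_\mu'=Q_\mu a_\mu$, and changing $\xi^\mu$ changes $\theta$ by $O(|a_\mu|)$. At $a=0$, (8) gives $Q_\mu=1+\delta$. At $\delta=0$, (4) holds with $c=c_0$ by (10). Therefore

$$Q_\mu=1+\delta-c_0S_\mu+O(|a|^2S_\mu+\delta|a|).\tag{14}$$

By (9), the reduced orbit starts at $a^0=-\gamma\varepsilon b+O(\varepsilon(\varepsilon+\delta))$.

Put $\omega_k=u_k/(u_2-u_k)$ for $k\ge3$, omitting coordinates that are zero. As long as $|a_2|<d/2$ and the $\omega_k$ are positive and bounded, (14) gives

$$\log(\omega_k'/\omega_k)=-2c_0u_2+O(u_2^2+\delta|a_2|).$$

Choose $M$ large and $d$ small. Then the right side is at most $-1.98\,c_0u_2$ whenever $|a_2|\ge M\delta$.

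When $|a_2|\le2M\delta$ and $\delta$ is small, $Q_2\ge1+\delta/2$. The orbit therefore leaves the region $|a_2|<M\delta$ and does not return. Summing a geometric series, the layers in that region contribute $O(\delta)$ to $\sum(u_2+\delta|a_2|)$. Thus

$$\log(\omega_k^l/\omega_k^0)\le O(\delta)-1.98\,c_0\sum_{j<l}u_2^j.\tag{15}$$

In particular, the $\omega_k$ do remain bounded.

If $|a_2|$ stayed below $d/2$ forever, (15) would give $S_2\to0$. Then (14) would eventually give $Q_2\ge1+\delta/2$, a contradiction. Let $L$ be the first step with $|a_2|\ge d/2$. Before that step, $u_2'-u_2\le2.02\,\delta u_2$, so

$$\sum_{j<L}u_2^j\ge\frac{d^2/4-u_2^0}{2.02\,\delta},\qquad L\ge\frac{\log\big(d^2/(4u_2^0)\big)}{2.02\,\delta}.$$

For small $\varepsilon$, the first bound and (15) give

$$|a_k^L|\le C\exp\big(-0.97\,c_0d^2/(8\delta)\big)\qquad(k\ge3).$$

The second bound makes the error in (3) at most $C\exp(-c_0d^2/\delta)$. Since $\delta/(2F-1)\to2$ as $F\to1/2$, and $0.97/16>1/17$, the stated spread follows.

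On $\mathcal M$ the two mean firing times differ by $(2+\delta)|a_2^L|\ge d+\delta d/2$. The margin $\delta d/2$ absorbs the error in (3). ∎

## 5. Summary and Discussion

We studied a cue that is close to one memory pattern and weakly overlaps the others. At $F=1/2$ and weak noise, the two-peak state found for two patterns in [5] is the outcome for any fixed number of patterns. Its two groups identify the second-best match, and a tie for second place restores synchrony.

The noise-free results refine the comparison of sparse and dense encoding in [6]. Sparse networks restore synchrony and so discard the second memory. In slightly dense networks the loss of synchrony is itself a retrieval: an arbitrarily weak second cue grows to a fixed lag, and its competitors become exponentially small in $1/(2F-1)$.

The selection is slow. At $F=1/2$ it takes on the order of $1/(c_0\Delta^2)$ layers, so a short chain can still show many pieces.

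The results are local and concern infinitely wide layers. The bound $\sigma_0$ is not explicit, and we have not shown that it includes the noise level simulated in [6]. Theorem 2 is proved only without noise. Strong competing cues and the effect of finite layer size remain open.
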